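# The limit law of a kernel density estimator under pointwise derivative constraints: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a density be $r$ times differentiable at a point where its derivatives obey known linear constraints. Müller and Wefelmeyer estimate the density there by adding weighted kernel estimators of the derivatives to an ordinary kernel estimator. We prove their asymptotic normality theorem, in their setting of independent observations, compactly supported kernels and bandwidth $n^{-1/(2r+1)}$, by expanding one moment generating function. The proof needs no variance calculation and no central limit theorem, and it also gives convergence of all moments. The original statement requires two corrections. One bias constant must be zero, and a condition on the weights is needed. This condition is automatic when the constraints prescribe individual derivatives. When it fails, the normalised error diverges.

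## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ that has $r\ge1$ derivatives at a point $x$. Write $f^{(\cdot)}=(f',\dots,f^{(r)})^\top$, and suppose that

$$A\big(f^{(\cdot)}(x)-a\big)=0 \tag{1}$$

for a given matrix $A$ and a given vector $a=(a_1,\dots,a_r)^\top$. Müller and Wefelmeyer (2014) use this information to improve a kernel estimator $\hat f(x)$. With bandwidth $b=n^{-1/(2r+1)}$, kernel estimators $\hat f^{(j)}(x)$ of the derivatives, and a fixed vector $c$ of weights, they form

$$\hat f_c(x)=\hat f(x)-c^\top A\begin{pmatrix} b\,(\hat f'(x)-a_1)\\ \vdots\\ b^r(\hat f^{(r)}(x)-a_r)\end{pmatrix}. \tag{2}$$

Their main result, Theorem 1, asserts that for compactly supported kernels of suitable orders,

$$T_n=n^{r/(2r+1)}\big(\hat f_c(x)-f(x)\big)$$

is asymptotically normal, with explicit mean and variance.

Their proof begins with a Taylor expansion of each $f^{(j)}$, which gives the biases. It then approximates the variances and covariances, verifies the Lindeberg condition, and applies the multivariate Lindeberg–Feller theorem. The shortest variant known to us merges the kernels into one, as their Remark 1 suggests, and then argues as Parzen (1962) does for a single kernel. This removes the covariances. It still requires a bias expansion, a variance expansion, a negligibility condition and a central limit theorem for triangular arrays.

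We replace these steps by one calculation. We do not centre the estimator at its expectation. The moment generating function of the error is then, up to a constant factor, the $n$-th power of an explicit integral. Expanding the exponential in that integral gives the asymptotic mean as the linear term and the asymptotic variance as the quadratic term. The only analytic fact needed about $f$ is one Taylor expansion at $x$. The passage to the limit law uses the continuity theorem for moment generating functions, and no result about sums of independent variables or about kernel estimators.

The theorem cannot be proved exactly as stated by Müller and Wefelmeyer, because it fails in two situations. If the correction in (2) involves the highest derivative and $f^{(r)}(x)\ne0$, the stated mean is wrong. If the constraint links derivatives of different orders, $T_n$ may diverge. Under their assumptions, our Theorem 1 determines the behaviour of $T_n$ for all $A$, $a$ and $c$ satisfying (1). It contains their conclusion in every case in which that conclusion is true (Remark 1). It also needs slightly less: $f$ may be unbounded, and $f^{(r)}$ need only exist at $x$.

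The ingredients of the proof are classical. Bias and variance expansions for estimators of derivatives go back to Bhattacharya (1967) and Schuster (1969). Expanding $f$ once under an arbitrary weight function is a standard device; see Lemma 2.2 of Strähl, Ziegel and Dümbgen (2018), who also prove joint asymptotic normality of local estimators of a density and its first two derivatives. Our expansion of the logarithm and the exponential is the one in the textbook transform proof of the central limit theorem. For kernel estimators it is familiar from large and moderate deviations. The closest calculation we know is Lemma 1 of Mokkadem, Pelletier and Thiam (2006), which treats centred recursive estimators at those scales and leaves the bias to a separate result. Our contribution is to apply the expansion to the uncentred, merged statistic, where it gives the whole theorem at once, and to correct the statement.

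Section 2 states the results and gives two examples that show why the corrections are needed. Section 3 contains the proofs.

## 2 Results

The following assumptions are in force throughout. The observations are independent with density $f$, and $f$ is $r\ge1$ times differentiable at $x$. For $j=0,\dots,r$, the kernel $K_j$ has compact support, is $j$ times continuously differentiable, and satisfies

$$\int K_j(t)\,dt=1,\qquad \int t^kK_j(t)\,dt=0\quad\text{for }1\le k<r-j. \tag{3}$$

The assumptions of Müller and Wefelmeyer imply these. With $b=n^{-1/(2r+1)}$, the estimators are

$$\hat f^{(j)}(x)=\frac1{nb^{j+1}}\sum_{i=1}^nK_j^{(j)}\Big(\frac{x-X_i}{b}\Big),\qquad j=0,\dots,r,$$

and $\hat f=\hat f^{(0)}$. Their normalised errors form the vector $V_n=(V_{n0},\dots,V_{nr})^\top$, where

$$V_{nj}=b^{j-r}\big(\hat f^{(j)}(x)-f^{(j)}(x)\big).$$

Define $\mu=(\mu_0,\dots,\mu_r)^\top$ and $\Sigma=(\sigma_{jk})_{j,k=0,\dots,r}$ by

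$$\mu_j=\frac{(-1)^{r-j}}{(r-j)!}\int t^{r-j}K_j(t)\,dt\quad(j<r),\qquad \mu_r=0,\qquad \sigma_{jk}=\int K_j^{(j)}(t)K_k^{(k)}(t)\,dt.$$

A normal distribution with variance zero is understood as a point mass.

**Proposition 1.** *For every $w\in\mathbb R^{r+1}$,*

$$\log E\exp(w^\top V_n)\to f^{(r)}(x)\,w^\top\mu+\tfrac12f(x)\,w^\top\Sigma w. \tag{4}$$

*Consequently $w^\top V_n$ converges in distribution, and with all moments, to the normal law with mean $f^{(r)}(x)w^\top\mu$ and variance $f(x)w^\top\Sigma w$.*

To describe the limit of $T_n$, we partition

$$\mu=\begin{pmatrix}\mu_0\\ \nu\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\sigma_{00}&\lambda^\top\\ \lambda&\Lambda\end{pmatrix}.$$

Let $\gamma=(\gamma_1,\dots,\gamma_r)^\top=A^\top c$. Thus $\gamma_j$ is the weight that (2) gives to the $j$-th derivative.

**Theorem 1.** *Suppose that the constraint (1) holds.*

*(a) If*

$$\gamma_j\big(f^{(j)}(x)-a_j\big)=0\qquad\text{for }j=1,\dots,r, \tag{5}$$

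*then $T_n=(1,-c^\top A)V_n$, and $T_n$ converges in distribution, and with all moments, to the normal law with mean*

$$f^{(r)}(x)\big(\mu_0-c^\top A\nu\big)$$

*and variance*

$$f(x)\big(\sigma_{00}-2c^\top A\lambda+c^\top A\Lambda A^\top c\big).$$

*(b) If (5) fails, then $|T_n|\to\infty$ in probability.*

**Remark 1.** (Comparison with the original statement.) Müller and Wefelmeyer state the limit in (a) without condition (5), and with $\mu_r=\int K_r(t)\,dt=1$ in place of $\mu_r=0$. Their variance is the same as ours, and their mean equals ours minus $\gamma_rf^{(r)}(x)$. By Theorem 1, their limit law is therefore correct if and only if (5) holds and $\gamma_rf^{(r)}(x)=0$. In that case it is the law in (a). Their expression $c_-^\top A_-$ for the row vector $(1,-c^\top A)$ also contains a harmless misprint: the minus sign occurs in both factors.

Condition (5) is no restriction when the constraint prescribes the values of some derivatives, as it does when $A$ is diagonal. Indeed, let the row space of $A$ be spanned by the coordinate vectors with indices in a set $J$. Then (1) gives $f^{(j)}(x)=a_j$ for $j\in J$, while $\gamma_j=0$ for $j\notin J$. So (5) holds for every $c$. □

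**Example 1.** (A known highest derivative.) Take $r=1$ and $A=1$, so that the constraint is $f'(x)=a$. By Theorem 1 the asymptotic mean is $a\mu_0$ for every $c$, whereas $\mu_1=1$ would give $a(\mu_0-c)$. For a direct check, let $f(y)=2y$ on $[0,1]$, $x=1/2$ and $a=2$. Then $E\hat f'(x)=2$ exactly for large $n$, so $ET_n$ cannot depend on $c$.

For general $f$ with $f'(x)=a$, convergence of moments gives

$$ET_n^2\to a^2\mu_0^2+f(x)\int\big(K_0(t)-cK_1'(t)\big)^2\,dt.$$

The limit is minimised by $c=\sigma_{01}/\sigma_{11}$. This replaces the weight in Example 3 of Müller and Wefelmeyer. □

**Example 2.** (A constraint linking two derivatives.) Take $r=2$, $f(y)=e^y$ for $y<0$, and $x=-1$. Since $f'(x)=f''(x)=e^{-1}$, the constraint holds with $A=(1,-1)$ and $a=0$. For $c=1$,

$$T_n=V_{n0}-V_{n1}+V_{n2}-e^{-1}\big(n^{1/5}-1\big),$$

which tends to $-\infty$ in probability by Proposition 1. The reason is that (2) multiplies the two derivatives by different powers of $b$ before applying $A$, and this destroys the cancellation in (1). □

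**Remark 2.** (Arbitrary constraints.) A normal limit is available under every constraint (1) if the scaling is done after applying $A$. Delete any zero rows of $A$, let $\ell(k)$ be the position of the last nonzero entry in row $k$, and set

$$\tilde f_c(x)=\hat f(x)-\sum_kc_k\,b^{\ell(k)}\sum_{j\le \ell(k)}A_{kj}\big(\hat f^{(j)}(x)-a_j\big).$$

This agrees with $\hat f_c(x)$ when each row has only one nonzero entry. By (1), we may replace $a_j$ by $f^{(j)}(x)$ in the inner sum. Hence

$$b^{-r}\big(\tilde f_c(x)-f(x)\big)=V_{n0}-\sum_k\sum_{j\le\ell(k)}c_kA_{kj}\,b^{\ell(k)-j}\,V_{nj}.$$

By Proposition 1, the terms with $j<\ell(k)$ tend to zero in probability, and the sum of the remaining terms is asymptotically normal. The limit is the law in Theorem 1(a), with $A$ replaced by the matrix that keeps only the last nonzero entry of each row. □

## 3 Proofs

We use the continuity theorem of Curtiss (1942) in the following form. If $Z_n$ and $Z$ are real random variables with finite moment generating functions, and $Ee^{uZ_n}\to Ee^{uZ}$ for every real $u$, then $Z_n\to Z$ in distribution. All moments then converge as well. Indeed, the inequality $|y|^k\le k!\,(e^y+e^{-y})$ bounds each absolute moment uniformly in $n$, so every power of $Z_n$ is uniformly integrable.

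**Proof of Proposition 1.** Put

$$L=\sum_{j=0}^rw_jK_j^{(j)},\qquad m_n=\sum_{j=0}^rw_jb^{j-r}f^{(j)}(x).$$

The function $L$ is bounded and has compact support. All remainders below are uniform for $t$ in this support. Since $nb^{2r+1}=1$,

$$w^\top V_n=b^r\sum_{i=1}^nL\Big(\frac{x-X_i}{b}\Big)-m_n.$$

Independence and a change of variables give

$$E\exp(w^\top V_n)=e^{-m_n}(1+z_n)^n,\qquad z_n=b\int\big(e^{b^rL(t)}-1\big)f(x-bt)\,dt.$$

As $f$ is bounded near $x$, we have $z_n=O(b^{r+1})$, and so $nz_n^2=O(b)$. Therefore

$$\log E\exp(w^\top V_n)=nz_n-m_n+o(1). \tag{6}$$

Let $p$ be the Taylor polynomial of order $r$ of $f$ at $x$. Taylor's theorem with Peano's remainder gives $f(x-bt)=p(x-bt)+o(b^r)$, and in particular $f(x-bt)=f(x)+o(1)$. Insert $e^{b^rL}-1=b^rL+\tfrac12b^{2r}L^2+O(b^{3r})$ into $z_n$. Use the first approximation of $f$ in the linear term and the second in the quadratic term. With $nb=b^{-2r}$, this yields

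$$nz_n=b^{-r}\int L(t)\,p(x-bt)\,dt+\tfrac12f(x)\int L^2(t)\,dt+o(1). \tag{7}$$

The first integral can be evaluated exactly. Integrating by parts $j$ times and using (3),

$$\int K_j^{(j)}(t)\,p(x-bt)\,dt=b^j\int K_j(t)\sum_{k=0}^{r-j}f^{(j+k)}(x)\frac{(-bt)^k}{k!}\,dt=b^jf^{(j)}(x)+b^r\mu_jf^{(r)}(x).$$

For $j=r$ the sum has only the term $k=0$, in agreement with $\mu_r=0$. Thus the first term on the right of (7) equals $m_n+f^{(r)}(x)w^\top\mu$. Since $\int L^2(t)\,dt=w^\top\Sigma w$, inserting (7) into (6) proves (4). The remaining assertion follows from (4), applied to $uw$ for all real $u$, and the continuity theorem. □

**Proof of Theorem 1.** Let $w=(1,-c^\top A)^\top$ and $d_j=f^{(j)}(x)-a_j$. The definition (2) gives

$$T_n=w^\top V_n-\sum_{j=1}^r\gamma_jd_j\,b^{j-r}. \tag{8}$$

Under (5) the sum vanishes. Part (a) is then Proposition 1, because $w^\top\mu=\mu_0-c^\top A\nu$ and $w^\top\Sigma w=\sigma_{00}-2c^\top A\lambda+c^\top A\Lambda A^\top c$.

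Suppose that (5) fails. By (1) we have $\sum_j\gamma_jd_j=0$, so at least two of the products $\gamma_jd_j$ are nonzero. The smallest index $j$ with $\gamma_jd_j\neq0$ is therefore less than $r$. Its term dominates the sum in (8) and tends to infinity in absolute value. Since $w^\top V_n$ is bounded in probability by Proposition 1, part (b) follows. □
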